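# How Many Anonymous Individuals Does an Optimal Censor Need? A Trichotomy for Controlled Query Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal censor for an ontology cannot always be implemented by a finite anonymised view of the data. We ask how many anonymous individuals a safe view needs in order to implement it on all conjunctive queries with $n$ quantified variables. We consider equality-free instances over unary and binary predicates, with frontier-guarded Datalog rules, description logic existential rules, and any conjunctive query as policy. The number is then always bounded, $\Theta(n)$, or between $2^{\Omega(n)}$ and $2^{O(n^2)}$, and we characterise the three cases. The trichotomy fails once transitivity or functionality is allowed.

## 1 Introduction

In Controlled Query Evaluation (CQE), a *censor* filters query answers so that users cannot derive the secrets described by a *policy* [Sicherman et al., 1983]. Cuenca Grau et al. [2015] proposed to implement censors for ontologies by *views*, that is, datasets in which some individuals are anonymous. Such a censor needs nothing beyond an ordinary query engine. They constructed optimal views for guarded tree-shaped instances. They also showed that a policy as simple as a triangle may admit no optimal view, because ever larger harmless queries need ever more anonymous individuals.

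That argument leaves a practical way out. A designer could fix a bound $n$ on the number of variables, and use a view that is safe against all queries and optimal for those within the bound. Such a view always exists. We ask how large it must be, and call this function of $n$ the *growth* of the censor.

In Section 4 we answer the question for *local* instances. These are equality-free, their predicates are at most binary, and their rules are frontier-guarded Datalog rules or existential rules of description logic form. The dataset and the shape of the policy are unrestricted. For every optimal censor of such an instance, exactly one of the following holds.

- Every withheld query entails a withheld *forest*. Then one finite view serves all queries.
- This fails, but becomes true if forests may carry loops $R(x,x)$. Then the growth is $\Theta(n)$.
- It fails even with loops. Then the growth is at least $2^{\Omega(n)}$ and at most $2^{O(n^2)}$.

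So views of sublinear size can be replaced by a single optimal view, and views of size $2^{o(n)}$ by views of linear size. The link between forests and finite views is what the theory of homomorphism dualities would predict. Our contribution is the linear case and the gaps on either side of it.

In Section 5 we examine the third case. The growth there is $2^{\Theta(n)}$ for guarded Datalog instances and for the triangle policy, but it can be larger. In Section 6 we apply the trichotomy to the OWL 2 profiles, and show that transitive and functional roles produce other growth rates.

## 2 Preliminaries

Signatures are finite, with unary and binary predicates and a nonempty set $N$ of constants. We write $[m]=\{1,\dots,m\}$. Constants hidden in asymptotic notation may depend on the instance, and $\Omega$ refers to all sufficiently large $n$.

**Structures and Queries.** A *structure* is a countable set of atoms over $N$ and *nulls*. A *dataset* is a finite set of ground atoms. Homomorphisms fix $N$, and $A\to B$ means that there is one from $A$ to $B$. The *sum* $A+B$ is the union taken after renaming nulls apart. We identify a Boolean conjunctive query (CQ) with the finite structure whose nulls are its variables.

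A *link* is a binary atom on two distinct nulls, which are then *adjacent*. A *loop* is an atom $R(u,u)$ with $u$ a null.

**Ontologies.** An ontology $\mathcal O$ is a finite set of Datalog rules and *existential rules*
$$A(x)\to\exists y.\,R(x,y)\wedge B(y).$$
A Datalog rule is *frontier-guarded* if one body atom contains all variables of its head. The body is otherwise arbitrary, and constants are allowed. An ontology is *local* if it is equality-free and all its Datalog rules are frontier-guarded.

The *chase* $\mathrm{ch}(A)$ is obtained from $A$ by applying the rules exhaustively, each existential rule once to each element that satisfies its body. It is a model of $\mathcal O$, and every homomorphism from $A$ to a model of $\mathcal O$ extends to it. Hence $\mathcal O\cup A\models Q$ iff $Q\to\mathrm{ch}(A)$. If equality occurs, we identify elements that are derived to be equal.

## 3 Basic Framework

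We work in the framework of Cuenca Grau et al. [2015].

**Definition 1.** A *CQE instance* $\mathbf I=(\mathcal O,\mathcal D,P)$ consists of an ontology, a dataset, and a CQ $P$, the *policy*. It is *local* if $\mathcal O$ is local and equality does not occur in $\mathbf I$.

A *censor* assigns to each CQ $Q$ over the signature of $\mathbf I$ a set $\mathsf{cens}(Q)$ of certain answers over $\mathcal O\cup\mathcal D$. Its *theory* consists of all $Q(\vec a)$ with $\vec a\in\mathsf{cens}(Q)$. It is *confidentiality preserving* if $\mathcal O$ and its theory entail no $P(\vec a)$. It is *optimal* if it is maximal with this property.

A *view* is a dataset $\mathcal V$ that may use fresh constants. Its censor returns the answers that are certain over both $\mathcal O\cup\mathcal D$ and $\mathcal O\cup\mathcal V$. The view is *optimal* if its censor is.

A Boolean CQ entailed by $\mathcal O\cup\mathcal D$ is *released* if it belongs to the theory of the censor, and *withheld* otherwise. We study the following quantity.

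**Definition 2.** Let $\mathsf{cens}$ be an optimal censor. A view is *$n$-adequate* for $\mathsf{cens}$ if its censor is confidentiality preserving and agrees with $\mathsf{cens}$ on all CQs with at most $n$ existential variables. The *growth* $g_{\mathsf{cens}}(n)$ is the least number of fresh constants in such a view. The growth $g_{\mathbf I}(n)$ of the instance is the minimum of $g_{\mathsf{cens}}(n)$ over its optimal censors.

**Example 3.** Read $R(x,y)$ as "$x$ approves the expenses of $y$". Let $\mathcal O=\emptyset$ and $\mathcal D=\{R(a,a)\}$.

- For the policy $\exists x\exists y\exists z.\,R(x,y)\wedge R(y,z)$, the view $\{R(a,b)\}$ is optimal.
- For the policy $\exists x.\,R(x,x)$, which hides self-approval, the growth is $n$. The complete loopless digraph on $a$ and $n$ further elements is both an adequate view and a released query.
- For the policy $\exists x\exists y.\,R(x,y)\wedge R(y,x)$, which hides mutual approval, all tournaments on $n$ nulls are released. No single function maps two of them into a view that preserves confidentiality. Hence $(g_{\mathbf I}(n)+1)^n\ge 2^{n(n-1)/2}$. ◊

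Growth is nondecreasing, and summing all small released queries gives a general bound.

**Proposition 4.** *Every optimal censor has growth at most $2^{O(n^2)}$.*

## 4 The Growth of Optimal Censors

We now show that Example 3 exhibits all three cases that arise for local instances.

**Definition 5.** A structure is a *looped forest* if the undirected multigraph formed by its links has no cycle, where two links on the same pair count as a cycle. It is a *forest* if it also has no loops. A censor is *forest-determined* if every withheld query entails a withheld forest. It is *loop-forest-determined* if every withheld query entails a withheld looped forest.

Entailment here does not use the ontology: $F$ entails $K$ iff $K\to F$. Atoms that mention a constant are unrestricted in a forest.

**Theorem 6.** *Let $\mathsf{cens}$ be an optimal censor for a local CQE instance.*

1. *If it is forest-determined, then it is the censor of a view, so its growth is bounded.*
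2. *If it is loop-forest-determined but not forest-determined, then its growth is $\Theta(n)$.*
3. *Otherwise, its growth is at least $2^{\Omega(n)}$ and at most $2^{O(n^2)}$.*

*Proof (idea).* Cut a withheld query into two parts and take $m$ copies of each. Join every pair of opposite copies by just one of the links that were cut. If all queries obtained in this way are released, counting shows that an adequate view must be exponentially large. So if the growth is smaller, one of them is withheld, and the operation can be repeated. A suitable sequence of cuts removes all short cycles that wind around a cycle of the original query. Local rules cannot distinguish the result from a looped forest.

For the upper bounds, we merge elements of the same local type in a universal model of the censor's theory. Forests cannot detect this merging. Looped forests cannot detect it either, provided that adjacent elements are kept apart by an index from $[n]$. □

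**Corollary 7.** *A local instance $\mathbf I$ has finitely many optimal censors, so $g_{\mathbf I}$ obeys the same trichotomy. If $\liminf g_{\mathbf I}(n)/n=0$, then $\mathbf I$ has an optimal view. If $\liminf \log(g_{\mathbf I}(n)+1)/n=0$, then $g_{\mathbf I}(n)=O(n)$.*

Without an ontology, the case can often be read off the policy. Recall that a CQ is a *core* if all its endomorphisms are automorphisms.

**Corollary 8.** *Let $(\emptyset,\mathcal D,P)$ be equality-free, where $P$ is a connected Boolean core without constants and $\mathcal D\models P$. Every optimal censor falls under case 1 if $P$ is a forest, under case 2 if $P$ is a looped forest with a loop, and under case 3 otherwise.*

In general, both the ontology and the choice of censor matter.

**Example 9.** Add the rule $R(x,y)\to R(y,x)$ to the third instance of Example 3. A single link now discloses the policy, so the growth drops from exponential to bounded.

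Next, take $\mathcal O=\emptyset$, $\mathcal D=\{A(a),R(a,a)\}$ and the policy $A(a)\wedge\exists x.\,R(x,x)$. One optimal censor withholds the queries containing $A(a)$, and has bounded growth. Another withholds those containing an atom $R(t,t)$, and has linear growth. ◊

## 5 The Exponential Case

An instance is *guarded* if each rule body, and the body of the policy, has an atom containing all its variables. For guarded Datalog instances the lower bound of Theorem 6 is tight.

**Proposition 10.** *Every optimal censor for an equality-free guarded Datalog instance has growth $O(1)$, $\Theta(n)$, or $2^{\Theta(n)}$.*

The bound is also tight for the example with which Cuenca Grau et al. showed that optimal views need not exist. Their argument gives only a linear lower bound.

**Example 11.** Let $\mathcal O=\emptyset$ and $\mathcal D=\{R(a,a)\}$, and let $P$ be the directed triangle. Sums of structures without closed directed walks of length three have no such walks, so the unique optimal censor releases exactly these queries. By Corollary 8, its growth is $2^{\Omega(n)}$.

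Let $U$ be the digraph on the triples $(i,I,O)$ with $i\in[n+1]$ and $I,O\subseteq[n+1]$. It has an edge from $(i,I,O)$ to $(j,I',O')$ iff $j\in O$, $i\in I'$ and $I\cap O'=\emptyset$. Then $P\not\to U$. A released query with at most $n$ nulls maps to $U$ by numbering its elements and recording their in- and out-neighbours. For each vertex of $U$, take a copy of $U$ with that vertex renamed to $a$. The sum of these copies is $n$-adequate, so the growth is $2^{\Theta(n)}$. ◊

However, the exponent $2$ in the upper bound of Theorem 6 cannot be lowered. This follows by adapting a gadget of Fischer et al. [2017].

**Proposition 12.** *For each $t\ge1$ there is a local instance with empty ontology and growth $2^{\Omega(n^{2-1/t})}$.*

## 6 OWL 2 Profiles

Cuenca Grau et al. [2015, Table 1] formalise the profiles by thirteen types of rules. All are local except the two that derive equalities and the one for role chains. Thus Theorem 6 covers all their QL ontologies, and their EL and RL ontologies without equality and role chains, for arbitrary equality-free data and policies. Neither exclusion can be dropped.

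**Theorem 13.**

1. *For each $t\ge1$ there is an instance with growth $\Theta(n^t)$ whose ontology has only transitivity axioms and role inclusions.*
2. *There is an instance with growth $\Theta(n^2/\log n)$ whose ontology is a single functionality axiom.*

## 7 Related Work

Cuenca Grau et al. [2015] bound the size of optimal views in terms of the instance, in cases where such views exist. Later work on CQE avoids representing a single censor by reasoning over all optimal censors [Lembo et al., 2019] or by choosing one as queries arrive [Bonatti et al., 2022]. Cima et al. [2020] relate the framework to indistinguishability. We know of no earlier study of view size as a function of query size.

The closest results concern homomorphism dualities. Nešetřil and Tardif [2000] showed that a connected core has a finite dual iff it is a tree. Erdős et al. [2017] constructed duals for regular families of forests. Madelaine and Stewart [2007] and Kun and Nešetřil [2008] determined when forbidden coloured patterns define a finite-domain constraint satisfaction problem. Case 1 of Theorem 6 is the counterpart of these results for censors, and merging by types is an idea from this line of work. These results separate bounded from unbounded growth, whereas Theorem 6 also classifies the unbounded rates. The finiteness statement in Corollary 7 parallels a theorem of Bodirsky et al. [2021] on guarded second-order logic.

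The usual route from a finite template to tree obstructions is the sparse incomparability lemma (see Feder and Vardi [1998]). It fixes the size of the target first. Our targets grow with the query, which is why we use a different argument. Its fibre-by-fibre iteration is inspired by the partite construction of Nešetřil and Rödl [1979]. We also use voltage graphs [Gross and Tucker, 1987] and, for existential rules, the bounded-degree technique of Häggkvist and Hell [1993] and Dreyer et al. [2002].

Adequate views resemble universal graphs. The count in Example 3 and the labels in Section 5 follow Moon [1965]; see Alon [2017] for sharp bounds. The first part of Theorem 13 adapts the standard bounds for superpatterns [Arratia, 1999]. Bastide et al. [2025] study universal graphs that must themselves lie in a given class, mainly for minor-closed classes and for embeddings rather than homomorphisms.

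## 8 Conclusions

For a local instance without an optimal view, bounding the number of query variables leads to views of either linear or at least exponential size. The linear case occurs exactly when some optimal censor is determined by looped forests. We have not addressed the complexity of deciding which case holds. The exact rates within the third case, and a classification for transitive roles, also remain open.

## A Appendix (Proofs)

### A.1 Proofs for Section 3

Fix an instance and an optimal censor with growth $g$. Let $\mathcal T$ be the sum of the queries in its theory, and put $H=\mathrm{ch}(\mathcal D)$ and $M=\mathrm{ch}(\mathcal T)$. A structure $A$ is

- *true* if $A\to H$;
- *safe* if no secret maps to $\mathrm{ch}(A)$, where a *secret* is a true query $P(\vec a)$;
- *harmless* if $\mathcal T+A$ is safe.

If $A\to B$, each of these properties passes from $B$ to $A$. An unsafe structure has a finite unsafe substructure. The structures $\mathcal T$ and $M$ have all three properties. We treat the fresh constants of views as nulls.

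**Lemma 14.**

1. *$\vec a\in\mathsf{cens}(Q)$ iff $Q(\vec a)$ is true and harmless. A true query $F$ is withheld iff $W+F$ is unsafe for some released $W$.*
2. *The censor of a view is confidentiality preserving iff the view is safe.*
3. *A harmless view is $n$-adequate if every released query with at most $n$ nulls maps to it.*

*Proof.* (1) Returned answers are true and harmless. Adding a true harmless answer preserves confidentiality, so by optimality it is already returned. The second claim follows because finite substructures of $\mathcal T$ are released.

(2) If $\mathcal V$ is unsafe, its censor returns a secret. If it is safe, then $\mathrm{ch}(\mathcal V)$ and $H$ are models of $\mathcal O$ and of the returned answers, and each $P(\vec a)$ fails in one of them.

(3) The view is safe, and every query that maps to its chase is harmless. Now apply (1) and (2). □

**Proof of Proposition 4.** Up to isomorphism there are $2^{O(n^2)}$ released queries with at most $n$ nulls. Their sum is $n$-adequate by Lemma 14(3). □

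### A.2 Proofs for Section 4

Assume now that the instance is local. Let $k\ge2$ bound the number of variables in each rule and in the policy. Call two structures *$k$-equivalent* if they satisfy the same Boolean CQs with at most $k$ variables. A model that is $k$-equivalent to a safe model is safe.

Locality has the following consequence.

> (∗) A Datalog step of the chase creates no new adjacent pair. An existential step creates a null adjacent at most to its parent, and each element has at most $|\mathcal O|$ children.

#### Finite models

The first lemma is needed only because of existential rules.

**Lemma 15 (Folding).** *Let $X$ be a model of a local ontology, and let $S$ be a finite set of its nulls. Call the other nulls free, and suppose that each has at most $d$ free neighbours. Then $X$ maps to a finite $k$-equivalent model $X'$.*

*If each connected component of free nulls is adjacent to at most one member of $S$, then $X'$ has at most $c(|S|+1)$ elements, where $c$ depends only on $d$, $k$ and the signature.*

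*Proof.* Colour the free nulls so that distinct ones joined by a path of at most $k$ links through free nulls get different colours. The number of colours needed depends only on $d$ and $k$. Treat colours as unary predicates.

The *profile* of a free null $u$ is the set of CQs $q(x)$ satisfied by $u$ that have at most $k+1$ variables, have a colour atom on each variable, and are connected through atoms between variables. These CQs may use members of $S\cup N$ as constants. Let $X'$ result from identifying free nulls with equal profiles. A profile mentions only members of $S$ adjacent to the component of $u$, which gives both size claims.

Adjacent free nulls have different colours, so loops of $X'$ come from loops of $X$. Therefore any atom of $X'$ that involves just one class holds in $X$ for every member of that class.

*Claim.* Let $Z$ be a connected set of at most $k$ classes, and let $u\in z\in Z$. There is a colour-preserving homomorphism $\ell$ from the substructure of $X'$ induced by $Z\cup S\cup N$ to $X$ that fixes $S$ and has $\ell(z)=u$.

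First consider a coloured CQ with at most $k+1$ variables whose links form a tree. If it has a match in $X'$ with its root at $z$, then every member of $z$ satisfies it in $X$. This follows by induction on the tree. A link from the root to a child comes from an atom of $X$ on some $w\in z$ and some $w'$. By induction, $w'$ satisfies the child's subtree. So the whole branch lies in the profile of $w$, which all members of $z$ share.

Apply this to a spanning tree of $Z$, together with the colours and all atoms that involve just one class. We obtain a map $\ell$ with $\ell(z)=u$. It is unique, since a free null has at most one free neighbour of each colour.

For any remaining link, say between $z_1$ and $z_2$, extend the tree by a copy of this link that joins $z_1$ to a new leaf with the colour of $z_2$. The resulting match in $X$ extends $\ell$. It sends the leaf to a null that has the colour of $\ell(z_2)$ and lies within distance $k$ of it, hence to $\ell(z_2)$. So $\ell$ preserves the link, and the claim follows.

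Applying the claim to each component, we can lift any match with at most $k$ variables from $X'$ to $X$. This gives $k$-equivalence.

Now take a match of the body of a Datalog rule in $X'$. If the head involves at most one class, lift the match so that this class goes to one of its members. If the head involves two classes $z,z'$, its guard comes from a link on some $u\in z$ and $u'\in z'$. Lift with $\ell(z)=u$; the colours force $\ell(z')=u'$. In both cases the lifted head holds in $X$ and projects to the required atom of $X'$. Existential rules are preserved under quotients. □

**Lemma 16.** *There are safe models $Y_n$ with $O(g(n)+1)$ elements such that every released query with at most $n$ nulls maps to $Y_n$. Each withheld query maps to $Y_n$ for only finitely many $n$.*

*Proof.* Take a smallest $n$-adequate view $\mathcal V$. By (∗), both parts of Lemma 15 apply to $\mathrm{ch}(\mathcal V)$, with $S$ the nulls of $\mathcal V$. Let $Y_n$ be the result. If $F$ is withheld, then $W+F$ is unsafe for some released $W$. For large $n$ we have $W\to Y_n$, and hence $F\not\to Y_n$. □

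#### Lower bounds

Let $G$ be a finite structure and $X$ a set of its nulls. Let $E$ be the set of links with exactly one end in $X$, and assume $E\ne\emptyset$. For a function $\sigma:[m]^2\to E$, the *splitting* $G_\sigma$ of $G$ along $X$ has the nulls $(u,i)$, for $u$ a null of $G$ and $i\in[m]$. Its atoms are

- for each atom outside $E$ and each $i$, the copy in which all nulls get index $i$;
- for each $(i,j)$, the copy of $\sigma(i,j)$ in which the end in $X$ gets index $i$ and the other end gets index $j$.

Forgetting indices is a homomorphism $G_\sigma\to G$ that sends links to links.

**Lemma 17 (Splitting).** *Suppose that $g$ is not $2^{\Omega(n)}$. If $G$ is withheld, then so is some splitting of $G$ along $X$.*

*Proof.* All splittings are true, so suppose that all are released. Let $G$ have $r$ nulls, and let $q=|E|$. Take any $m$ large enough that $G\not\to Y$, where $Y=Y_{mr}$. Each of the $q^{m^2}$ splittings maps to $Y$.

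Fix a function $f$ from the $mr$ nulls to $Y$ that is a homomorphism for some splitting. For each $(i,j)$, it fails to preserve the $(i,j)$-copy of at least one link in $E$. Otherwise, sending $u$ to $f(u,i)$ for $u\in X$, and to $f(u,j)$ for $u\notin X$, would map $G$ to $Y$. Thus $f$ serves at most $(q-1)^{m^2}$ functions $\sigma$, and
$$|Y|^{mr}\,(q-1)^{m^2}\ \ge\ q^{m^2}.$$
This is impossible if $q=1$. If $q\ge2$, it gives $|Y_{mr}|\ge (q/(q-1))^{m/r}$ for all large $m$. Since $g$ is nondecreasing, $g(n)=2^{\Omega(n)}$, a contradiction. □

Fix a withheld query $F$, and let $\Gamma$ be the free group on its links. A *lift* of $F$ is a finite structure $G$ with a homomorphism $\pi:G\to F$ that sends nulls to nulls and links to links. A splitting of a lift is again a lift.

Walks follow links in either direction. The *value* of a walk in a lift is the product of the elements $\pi(e)^{\pm1}$ over its links $e$, with the sign given by the direction of traversal. A closed walk is *essential* if its value is not $1$. This does not depend on where the walk starts.

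**Lemma 18.** *Suppose that $g$ is not $2^{\Omega(n)}$. For every $\ell\ge1$, the query $F$ has a withheld lift without essential closed walks of length at most $\ell$.*

*Proof.* For $\ell=1$, take $F$ itself. Let $G$ work for $\ell$, and let $v_1,\dots,v_r$ be its nulls. Put $G_0=G$. Let $G_s$ be a withheld splitting of $G_{s-1}$ along the set $X_s$ of nulls lying over $v_s$. If no link leaves $X_s$, put $G_s=G_{s-1}$. We show that $G_r$ works for $\ell+1$.

Suppose that $G_r$ has an essential closed walk $w$ of length at most $\ell+1$. Projections preserve length and value, so the projection of $w$ to $G$ is a shortest essential closed walk there. It repeats no vertex, since otherwise it would decompose into two shorter closed walks, one of them essential. Choose a vertex $v_s$ on it.

The projection of $w$ to $G_s$ has exactly one vertex $(x,i)$ with $x\in X_s$. Its other vertices are joined by links that avoid the copies of $X_s$, so they all have the same index $j$. The splitting has only one link between the $i$th copy of $X_s$ and the $j$th copy of its complement. Hence the walk enters and leaves $(x,i)$ by the same link.

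Deleting these two steps gives a shorter essential closed walk. Its projection to $G$ contradicts the choice of $G$. □

**Lemma 19 (Unfolding).** *If $F$ has a withheld lift $G$ without essential closed walks of length at most $k$, then $F$ entails a withheld looped forest. If $F$ has no loops, this is a forest.*

*Proof.* Define $\widetilde F$ on the nulls $(u,\gamma)$, for $u$ a null of $F$ and $\gamma\in\Gamma$. A link $e=R(u,v)$ yields the atoms $R((u,\gamma),(v,\gamma e))$. Every other atom is copied for each $\gamma$, with its null $u$, if it has one, replaced by $(u,\gamma)$. Clearly $\widetilde F\to F$.

Each null of $\widetilde F$ meets at most one copy of each link of $F$. A cycle would therefore spell a nonempty reduced word equal to $1$. So $\widetilde F$ is a looped forest, and it has loops only if $F$ does.

Take a released $W$ such that $W+G$ is unsafe. It suffices to show that $W+\widetilde F$ is unsafe, since some finite substructure of $\widetilde F$ is then withheld.

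A *labelling* of a structure $A$ assigns an element $\lambda(u,v)\in\Gamma$ to each ordered pair of adjacent nulls, so that the product along every closed walk of length at most $k$ is $1$. Define $A^\lambda$ in the same way as $\widetilde F$, with a link $R(u,v)$ yielding the atoms $R((u,\gamma),(v,\gamma\lambda(u,v)))$.

Label $G$ by the values of its links. This is well defined because closed walks of length two are inessential. Label $W$ by $1$. Then $(W+G)^\lambda\to W+\widetilde F$.

For any set of at most $k$ nulls in a labelled structure, there is a function $p$ into $\Gamma$ with $p(v)=p(u)\lambda(u,v)$ for all adjacent $u,v$ in the set. Indeed, define $p$ along a spanning forest; every other adjacent pair closes a cycle of length at most $k$. Consequently, a match with at most $k$ variables in $A$ lifts to $A^\lambda$ by $u\mapsto(u,\gamma p(u))$, for every $\gamma\in\Gamma$.

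Consider a chase step from $A$ to $A'$. By (∗), the labelling extends to $A'$, with label $1$ on a new adjacent pair. We claim that every homomorphism from $A^\lambda$ to a model of $\mathcal O$ extends to $A'^\lambda$. For an existential step, map each new null to a witness in the model. For a Datalog step, lift the match of the body. As $\gamma$ varies, the lifted heads are exactly the copies of the new atom, so their images hold in the model.

A secret maps to the result of finitely many chase steps on $W+G$. This match lifts too, so the secret maps to $\mathrm{ch}(W+\widetilde F)$. □

**Lemma 20.** *If $g$ is not $2^{\Omega(n)}$, then the censor is loop-forest-determined. If $g$ is not $\Omega(n)$, then it is forest-determined.*

*Proof.* The first claim follows from Lemmas 18 and 19.

For the second, let $F$ be withheld, with $r$ nulls. Let $F_m$ have the nulls $(u,i)$, for $u$ a null of $F$ and $i\in[m]$. Its atoms are all those that project to atoms of $F$, except loops.

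Suppose that all $F_m$ with $m\ge2$ are released. For large $m$ there is a homomorphism $f:F_m\to Y_{mr}$, while $F\not\to Y_{mr}$. If $|Y_{mr}|<m$, then each $u$ has indices $i_u\ne j_u$ with $f(u,i_u)=f(u,j_u)$. But then $u\mapsto f(u,i_u)$ maps $F$, including its loops, to $Y_{mr}$. Hence $|Y_{mr}|\ge m$ for all large $m$, and $g(n)=\Omega(n)$, a contradiction.

So some $F_m$ is withheld. It has no loops, and Lemmas 18 and 19 give a withheld forest $K\to F_m\to F$. □

#### Upper bounds

The *type* of a null is the set of CQs $q(x)$ with at most $k$ existential variables that it satisfies. There are finitely many types.

**Lemma 21 (Gluing).** *Let $A_1,A_2$ be $k$-equivalent models of $\mathcal O$. Suppose that they share no null, or just one null, which has the same type in both. Then $A_1\cup A_2$ is a model, it is $k$-equivalent to both, and every null keeps its type.*

*Proof.* Let $S$ be a set of at most $k$ nulls outside $A_1$. The atoms of $A_2$ over $S$, $N$ and the shared null form a CQ. By assumption, this CQ also holds in $A_1$, at the shared null if there is one. So any match in the union that uses at most $k$ nulls outside $A_1$ can be moved into $A_1$ without changing its values in $A_1$. The same holds for $A_2$. This gives $k$-equivalence and the preservation of types.

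The head variables of a Datalog rule are matched within one atom, and hence within one $A_i$. Moving the match into that $A_i$ shows that the head holds. Existential rules are preserved under unions. □

Fix a homomorphism $h:M\to H$. Call two nulls of $M$ equivalent if they have the same type and the same image under $h$. Write $[u]$ for the class of $u$, with $[c]=c$ for constants, and let $V_0$ be the quotient of $M$.

We also need a quotient that creates no new loops. A *template* is a structure over the signature in which each binary predicate $R$ is replaced by $R^=$ and $R^{\ne}$. For a template $B$, the structure $B[\omega]$ has a null $u_i$ for each null $u$ of $B$ and each positive integer $i$. For constants we put $c_i=c$. Its atoms are

- $A(u_i)$, for $A(u)\in B$;
- $R(u_i,v_i)$, for $R^=(u,v)\in B$;
- $R(u_i,v_j)$ with $i\ne j$, for $R^{\ne}(u,v)\in B$.

If $B\to B'$, then $B[\omega]\to B'[\omega]$.

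Obtain the template $B_0$ from $M$ by writing $R^{\ne}$ in links and $R^=$ in all other binary atoms, and then passing to classes. Giving distinct indices to the nulls of $M$ shows that
$$M\to B_0[\omega]\to V_0\to H.$$

**Lemma 22.** *If the censor is forest-determined, then $V_0$ is safe. If it is loop-forest-determined, then $B_0[\omega]$ is safe.*

*Proof.* Both structures are true, so a finite unsafe substructure of either would be withheld. It therefore suffices to show that $K$ is harmless whenever $K$ is a finite forest mapping to $V_0$, or a finite looped forest mapping to $B_0[\omega]$.

In both cases we have a homomorphism $f:K\to V_0$. We may assume that it sends nulls to nulls, by substituting constants for the others. Ground atoms of $K$ hold in $M$. An atom of $K$ with a single null $t$ belongs to the type of the class $f(t)$. For loops, which occur only in the second case, this is because loops of $B_0[\omega]$ come from loops of $M$.

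Starting from $M$, we build a model and map each null $t$ of $K$ to a null that has the type of $f(t)$. Root each tree of $K$. For a root $t$, add a disjoint copy of $M$ and send $t$ to a member of $f(t)$ in that copy.

For a child $t'$ of $t$, there is just one link between them. Its image comes from an atom of $M$ on some $u\in f(t)$ and $u'\in f(t')$, possibly with $u=u'$. Add a new copy of $M$, identify its $u$ with the image of $t$, and send $t'$ to its $u'$.

By Lemma 21, every stage is a safe model in which types are unchanged. The last stage receives a homomorphism from $\mathcal T+K$. □

Call a structure *thin* if deleting finitely many nulls leaves a structure in which nulls have boundedly many neighbours. By (∗), the chase preserves thinness, and nulls of $H$ have boundedly many neighbours.

Both $V_0$ and $B_0$ are thin. Indeed, delete the finitely many classes that $h$ sends to constants. A remaining class over a null $w$ of $H$ is then adjacent only to classes over $w$ or over neighbours of $w$.

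**Lemma 23.** *If $V_0$ is safe, then the censor is that of a view. If $B_0[\omega]$ is safe, then $g(n)=O(n)$.*

*Proof.* If $V_0$ is safe, Lemma 15 maps $\mathrm{ch}(V_0)$ to a finite safe model $\mathcal V$. Since $\mathcal T\to\mathcal V$, this view is harmless, and it is $n$-adequate for all $n$.

For the second claim, it suffices to find a finite template $B$ such that $B_0\to B$ and $B[\omega]$ is safe. Then $\mathcal T\to B[\omega]$, so $B[\omega]$ is harmless. A released query with at most $n$ nulls maps to it using at most $n$ indices, which by symmetry may be taken from $[n]$. The substructure induced by these indices and $N$ is thus an $n$-adequate view with $O(n)$ nulls.

If $\mathcal O$ is Datalog, then $H$ is finite and we take $B=B_0$. In general, we fold $B_0$ with respect to a translated ontology.

Let $\iota$ assign indices to the terms of a Datalog rule or a secret. Its *$\iota$-variant* replaces $R(s,t)$ by $R^=(s,t)$ if $\iota(s)=\iota(t)$, and by $R^{\ne}(s,t)$ otherwise. There are finitely many variants. Let $\mathcal O^\#$ consist of

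- all variants of the Datalog rules of $\mathcal O$;
- the existential rules of $\mathcal O$, with $R^=$ in place of $R$;
- the rules $R^=(x,c)\leftrightarrow R^{\ne}(x,c)$ and $R^=(c,x)\leftrightarrow R^{\ne}(c,x)$, for all $R$ and all $c\in N$.

This ontology is local. Let $B_1$ be the $\mathcal O^\#$-chase of $B_0$.

A match $\mu$ of an $\iota$-variant in a template $C$ gives a match $t\mapsto\mu(t)_{\alpha(\iota(t))}$ of the original in $C[\omega]$, for every permutation $\alpha$ of the indices. For a rule, the resulting heads include all atoms that the new template atom contributes to $C[\omega]$. An existential step corresponds to one existential step for each index. The rules of the third kind leave $C[\omega]$ unchanged.

By induction on chase steps, $B_1[\omega]\to\mathrm{ch}(B_0[\omega])$. Hence no variant of a secret maps to $B_1$. By Lemma 15, $B_1$ maps to a finite model $B$ of $\mathcal O^\#$ with the same property.

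Conversely, any match in $B[\omega]$ has the form $t\mapsto\mu(t)_{\iota(t)}$, where $\iota(t)$ is chosen arbitrarily if the value is a constant. Thanks to the rules of the third kind, $\mu$ is a match of the $\iota$-variant in $B$. So $B[\omega]$ satisfies the Datalog rules of $\mathcal O$, and no secret maps to it. It also satisfies the existential rules, with witnesses of the same index. Thus it is a safe model. □

**Proof of Theorem 6.** The upper bounds follow from Lemmas 22 and 23 and Proposition 4. The lower bounds are the contrapositives of the two claims of Lemma 20. □

**Proof of Corollary 7.** The released queries are exactly the finite structures that map to $M$. Suppose that two optimal censors release the same queries with at most $k$ nulls. Their models $M$ and $M'$ are then $k$-equivalent, so $M+M'$ is safe by Lemma 21. By Lemma 14(1), the censors coincide. Hence $g_{\mathbf I}$ is the minimum of finitely many functions covered by Theorem 6, and the remaining claims follow. □

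**Proof of Corollary 8.** We show that the censor is (loop-)forest-determined iff $P$ is a (looped) forest.

Suppose that $P$ has this shape and that $F$ is withheld. There is a homomorphism $f:P\to W+F$ with $W$ released. Substitute constants for the nulls that $f$ sends to constants, and let $K$ consist of the resulting atoms that $f$ sends into $F$. Then $K$ has the required shape, $K\to F$, and $P\to W+K$. So $K$ is withheld.

Conversely, $P$ is withheld, so let $K\to P$ be a withheld (looped) forest. Then $K$ mentions no constants, and $P\to W+K$ for some released $W$. Since $P$ is connected and $W$ is safe, $P\to K$. Since $P$ is a core, this map is injective, and $P$ is a (looped) forest. □

### A.3 Proofs for Section 5

**Proof of Proposition 10.** By Theorem 6, it suffices to show that $g(n)=2^{O(n)}$. Here $M$ has the same nulls and adjacent pairs as $\mathcal T$.

Consider the summands of $\mathcal T$ with at most $n$ nulls, and number the nulls of each injectively from $[n]$. The *label* of such a null $u$ records its number, the atoms of $M$ whose only null is $u$, and, for each $j$, the links of $M$ between $u$ and null number $j$ of its summand. There are $2^{O(n)}$ labels. Let $\mathcal V$ be the substructure of $M$ induced by these nulls and $N$, with nulls of equal label identified.

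The links between two adjacent classes are determined by the label of one and the number of the other, and no new loops arise. So one class, or two adjacent classes, together with $N$ induce a copy of an induced substructure of $M$. Every match of a guarded body in $M+\mathcal V$ lies in $M$ or in such a copy. Hence $M+\mathcal V$ is a safe model, and $\mathcal V$ is $n$-adequate by Lemma 14(3). □

**Proof of Proposition 12.** Take binary predicates $A,B,E_1,\dots,E_t$, and let $\mathcal D$ contain all atoms over a single constant. The policy is the existential closure of
$$A(u,v)\wedge B(u',v')\wedge\bigwedge_{s\le t}\big(E_s(u,x_s)\wedge E_s(u',x_s)\wedge E_s(v,y_s)\wedge E_s(v',y_s)\big).$$
For $Z\subseteq[m]^t\times[m]^t$, let $G_Z$ have nulls $p_i$ for $i\in[m]$ and $w_x$ for $x\in[m]^t$. It contains all atoms $E_s(w_x,p_{x_s})$. It also contains $A(w_x,w_y)$ if $(x,y)\in Z$, and $B(w_x,w_y)$ otherwise.

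A match of the policy in $G_Z$ would have $u=u'$ and $v=v'$, so there is none. The policy is connected and $G_Z$ mentions no constants, so every optimal censor releases $G_Z$.

Let $n=m^t+m$, and map each $G_Z$ into an $n$-adequate view. If the maps for two different sets $Z$ agreed on $p_1,\dots,p_m$, the view would satisfy the policy. Hence $(g(n)+1)^m\ge2^{m^{2t}}$, and the bound follows by monotonicity. □

### A.4 Proofs for Section 6

**Proof of Theorem 13.** (1) Let $R_1,\dots,R_t$ be transitive subroles of $S$. Let $\mathcal D=\{R_s(a,a)\mid s\le t\}$ and $P=\exists x.\,S(x,x)$. All structures are true. A structure is safe iff it has no atom $S(u,u)$ and each $R_s$ is acyclic. With only one constant, sums preserve this property. So the unique optimal censor releases all safe queries.

Take the grid $\{-n,\dots,n\}^t$ with $a$ as its origin. Let $R_s(x,y)$ hold iff $x_s<y_s$, and let $S(x,y)$ hold iff $x\ne y$. This structure is safe. A safe query with at most $n$ nulls maps injectively to it: extend each $R_s$ to a linear order and record positions relative to $a$. So $g(n)=O(n^t)$.

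Conversely, all $(n!)^t$ tuples of strict linear orders on $n$ nulls are released. The union of two different tuples on the same nulls is unsafe, so no function maps both to the chase of a safe view. Hence $(g(n)+1)^n\ge(n!)^t$, and $g(n)=\Omega(n^t)$.

(2) Let $R$ be functional, and let $\mathcal D=\{R(a,a)\}$ and $P=\exists x.\,R(x,x)$. Again all structures are true. The safe models are the graphs of partial functions without fixed points.

Adding a disjoint directed cycle $C_p$ of prime length $p$ to a safe model gives a safe model. So every optimal censor releases $C_p$. The image of $C_p$ in a safe model is a cycle of length exactly $p$, and different cycles in such a model are disjoint. Therefore $g_{\mathbf I}(n)+1\ge\sum_{p\le n}p$.

For the upper bound, let $Z$ consist of a 2-cycle through $a$ and disjoint copies of all $C_p$. Let $Z_n$ be the part of $Z$ that omits the $C_p$ with $p>n$. The censor that returns exactly the answers holding in $Z$ preserves confidentiality.

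Suppose that a query $Q$ with at most $n$ nulls can be added to its theory safely. Then the chase of the sum of $Q$ and the 2-cycle through $a$ is a finite safe model. The component of $a$ and the acyclic components map to that 2-cycle. Every other component has a unique cycle, of some length $\ell$ with $2\le\ell\le n$, and maps to $C_p$ for a prime $p$ dividing $\ell$. Thus $Q$ holds in $Z_n$.

It follows that this censor is optimal and that $Z_n$ is $n$-adequate for it. Finally, $\sum_{p\le n}p=\Theta(n^2/\log n)$ by Chebyshev's estimates. □
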